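# When does Newton-Raphson consensus need separated time scales?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Newton-Raphson consensus is designed so that the estimates of the agents move slowly with respect to the averaging process. We ask which networks really require this. We consider the original synchronous algorithm, without safeguards, with a fixed doubly stochastic matrix that does not mix in a single step. The local costs are strongly convex and have Lipschitz Hessians. We show that all steps up to $\overline\varepsilon$ give convergence if the product of two numbers is small: the Kantorovich number of the costs, and an index $K(\overline\varepsilon)$ measuring how regularly the powers of the matrix vary in time. In dimension at least two, and for condition numbers above an absolute constant, this criterion is also necessary in the worst case over the costs. This holds on each such network, up to a factor depending only on the condition number. Consequently, weakly nonlinear problems can be solved with unit steps on rings of any size, while on Ramanujan graphs of logarithmic girth the critical step vanishes as the network grows. For strongly nonlinear problems the critical step is inversely proportional to the mixing time.**

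***Index Terms*— distributed convex optimization, Newton-Raphson methods, dynamic average consensus, separation of time scales, mixing time, Ritt operators**

## I. Introduction

A distributed Newton method lets every agent invert a matrix that the network is still computing. In the Newton-Raphson consensus (NRC) of Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1], the agents track the average of their local quadratic models, and each moves a fraction $\varepsilon$ of the way towards the minimizer of its tracked model. A small $\varepsilon$ gives the consensus time to settle, but it also slows down the optimization. It is thus natural to ask when this price has to be paid, and which property of the network sets it.

The available analyses fall into three groups: singular perturbation arguments, spectral conditions, and schemes with additional communication rounds.

Singular perturbation arguments give convergence of NRC for sufficiently small $\varepsilon$ [1], [2], and extend locally to asynchronous and lossy networks [3], [4]. They do not identify the critical step. Its estimation is described in [3] as very difficult, with explicit bounds often being very conservative.

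Spectral conditions have been obtained for related methods in which the agents also average their estimates. With one consensus round per iteration, the globally convergent stage of [5] uses steps of the order of the cube of the spectral gap. In [6] the step is tuned on the eigenvalues of the linearized dynamics, and [7] gives sufficient spectral conditions for Network-GIANT. Steps independent of the network are known for first-order methods [8], where no tracked matrix has to be inverted.

The third group enforces the separation through several consensus rounds per iteration [9], [10]. It is well recognized that tracked Hessians may lose definiteness, and [2], [6], [10] modify them before the inversion. We are not aware of results determining on which networks this loss occurs.

*Statement of contribution:* we introduce an index $K(\varepsilon)$ of the consensus matrix, and we measure the nonlinearity of the costs by a Kantorovich number $\Lambda$. Under the assumptions of Sec. II, we prove that NRC converges for all $\varepsilon\le\overline\varepsilon$ if $\Lambda K(\overline\varepsilon)$ is below a constant depending only on the condition number. If the product is above an absolute constant, some such step breaks down on some instance. This converse needs at least two variables and a condition number above an absolute constant. To our knowledge these are the first matching sufficient and necessary conditions on the step of this algorithm.

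The sufficient part contains a Newton-Kantorovich theorem with no dependence on the spectral gap. For every symmetric matrix with $S$ agents and self-weights at least $1/2$, unit steps converge when $\Lambda$ is below a multiple of $1/\sqrt{\log S}$, the multiple depending only logarithmically on the condition number. The order $1/\sqrt{\log S}$ cannot be improved, and the networks showing this are expanders.

*Structure of the paper:* Sec. II sets up the problem and Sec. III states the characterization. Sections IV and V give the two convergence results behind it, and Sec. VI gives the converse. Sec. VII evaluates the index on specific networks and Sec. VIII concludes. Proofs are in the Appendix.

## II. Problem formulation

Each of $S$ agents owns a cost $f_i:\mathbb R^N\to\mathbb R$, and the agents seek the minimizer $x^*$ of $\overline f:=\frac1S\sum_i f_i$.

For a collection $u=(u_1,\dots,u_S)$ of scalars, vectors or matrices, $|u_i|$ is the Euclidean or spectral norm, $\|u\|:=\max_i|u_i|$, and $\overline u$ is the average. An $S\times S$ matrix $P$ acts by $(Pu)_i=\sum_jP_{ij}u_j$, and $\|P\|$ is its largest absolute row sum. We set $J:=\frac1S\mathbb 1\mathbb 1^T$ and $d_t:=\|P^t-J\|$.

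**Assumption 1.** The matrix $P$ is doubly stochastic, $P^t\to J$, and the mixing time $\tau:=\min\{t\ge1:d_t\le1/2\}$ is at least $2$.

Symmetry is not required. The condition $\tau\ge2$ holds whenever some row of $P$ has more than $S/4$ zeros. Since $d_t\le2$ is nonincreasing and submultiplicative,
$$\sum_{t\ge0}d_t\le3\tau,\qquad td_t\le3\tau,\qquad d_{n\tau}\le2^{-n}\quad(n\ge1).\tag{1}$$

For $\varepsilon\in(0,1]$, the algorithm of [1] is
$$\begin{aligned}
y(k+1)&=P\big(y(k)+g(k)-g(k-1)\big),\\
Z(k+1)&=P\big(Z(k)+H(k)-H(k-1)\big),\\
p_i(k+1)&=Z_i(k+1)^{-1}y_i(k+1),\\
x(k+1)&=(1-\varepsilon)x(k)+\varepsilon p(k+1).
\end{aligned}\tag{2}$$
Here $g_i(k):=H_i(k)x_i(k)-\nabla f_i(x_i(k))$, and $x(0),y(0),Z(0),g(-1),H(-1)$ are zero. NRC uses $H_i(k)=\nabla^2f_i(x_i(k))$. Jacobi consensus (JC) uses the diagonal of this matrix.

We denote by $\mathcal F(\kappa,\Lambda)$, with $\kappa\ge1$ and $\Lambda>0$, the set of instances $(f_1,\dots,f_S)$ of class $\mathcal C^2$ for which there are $m,L,G>0$ such that, for all $i,\xi,\xi'$,
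$$\begin{gathered}
mI\preceq\nabla^2f_i(\xi)\preceq\kappa mI,\qquad|\nabla^2f_i(\xi)-\nabla^2f_i(\xi')|\le L|\xi-\xi'|,\\
|\nabla f_i(0)|\le G,\qquad LG/m^2\le\Lambda.
\end{gathered}$$
The ratio $LG/m^2$ is the quantity that governs centralized Newton iterations in Kantorovich's theorem. Notice that $|x^*|\le G/m$.

**Definition 2.** A step $\varepsilon$ is *safe* on $\mathcal F(\kappa,\Lambda)$ if, for every instance, all the $Z_i(k)$ with $k\ge1$ are invertible and $x_i(k)\to x^*$ for all $i$. It *breaks down* if both of the following hold:

1. on some instance the algorithm reaches a system $Z_i(k)p=y_i(k)$ that has no solution;
2. for every $B$, on some instance it generates an iterate with $\|x(k)\|>BG/m$.

The *critical step* $\varepsilon^*$ is the supremum of the $\overline\varepsilon\le1$ such that all $\varepsilon\le\overline\varepsilon$ are safe.

Thus $\varepsilon^*$ is the best threshold with which Propositions 2 and 3 of [1] hold uniformly on the class. An excursion as in item 2 persists under sufficiently small $\mathcal C^2$ perturbations of the costs.

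### A. Notation for dynamic consensus

All sequences vanish at negative times. We use the commuting convolutions
$$\delta_ru(k):=u(k)-u(k-r),\qquad\Gamma u(k):=\sum_{j\ge0}P^{j+1}u(k-j),\qquad T:=\Gamma\delta_1.$$
The first two lines of (2) read $y(k+1)=Tg(k)$ and $Z(k+1)=TH(k)$. The letter $C$ denotes absolute constants that may change from line to line.

## III. The separation index

We first explain informally which quantity should matter. Take $\varepsilon=1$ and scalar costs close to $\frac12(\xi-b_i)^2$, so that $x(s)\approx P^sb$. If the Hessians vary with slope $\Lambda$, the increments they inject into the tracker add up to about
$$\Lambda\sum_{s=1}^{k}P^{k-s}\big(P^{s+1}-P^s\big)b=\Lambda\,k\big(P^{k+1}-P^k\big)b.$$
All the $k$ terms are equal. This is a resonance: the tracker is forced by a signal that propagates exactly as its own state does.

A step $\varepsilon<1$ smooths the forcing over $1/\varepsilon$ iterations. This leads us to define
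$$K(\varepsilon):=\sup_{t,r\ge1}\ \frac{t\,\|P^{t+r}-P^t\|}{\max\{r,1/\varepsilon\}}.\tag{3}$$

The index is nondecreasing in $\varepsilon$. By the triangle inequality $K(1)=\sup_tt\|P^{t+1}-P^t\|$, which is the Ritt, or analyticity, constant of $P$ in the maximum norm [11], [12]. For small steps the index reduces to the mixing time:
$$\tfrac1{12}\min\{\varepsilon\tau,1\}\le K(\varepsilon)\le6\varepsilon\tau.\tag{4}$$
The upper bound follows from $\|P^{t+r}-P^t\|\le2d_t$ and (1). For the lower bound take $t=\tau-1\ge\tau/2$ and $r=\tau+1\le3\tau/2$, and use $d_{\tau-1}-d_{2\tau}\ge1/4$.

The main result is the following (proof in Appendix D).

**Proposition 3.** There are absolute constants $\kappa_0,C_0$, and for each $\kappa\ge1$ a constant $c(\kappa)>0$, such that the following holds for NRC, for every $P$ satisfying Assumption 1 and every $\overline\varepsilon\in(0,1]$.

(a) If $\Lambda K(\overline\varepsilon)\le c(\kappa)$, every $\varepsilon\le\overline\varepsilon$ is safe on $\mathcal F(\kappa,\Lambda)$. Moreover,
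$$Z_i(k)\succeq\tfrac m2I,\qquad|x_i(k)|\le3G/m\qquad\text{for all }i\text{ and }k\ge1.\tag{5}$$

(b) If $\Lambda K(\overline\varepsilon)\ge C_0$, $N\ge2$ and $\kappa\ge\kappa_0$, some $\varepsilon\le\overline\varepsilon$ breaks down on $\mathcal F(\kappa,\Lambda)$.

## IV. Convergence without separation of time scales

When $\varepsilon\tau$ is large, the agents disagree for a long time and do not follow a common Newton-Raphson flow. We control instead the regularity in time of each trajectory. At time $k$, an estimate changes over $r\ge1/\varepsilon$ iterations by at most a multiple of $\sqrt{r/k}$. Lipschitz Hessians inherit this property, and the tracker preserves it with a gain of order $1+K(\varepsilon)$, up to a factor $\log(2\kappa)$. A small-gain argument then closes the loop.

This is a discrete and quantitative counterpart of maximal Hölder regularity for analytic semigroups [13]; see [12] for the discrete $L_p$ theory. To match the converse we need a gain that is linear in the index, and we obtain it by a dyadic decomposition in time (proof in Appendix A).

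**Proposition 4.** There is an absolute constant $c_1>0$ such that, under Assumption 1, if
$$\Lambda\,\big(1+K(\varepsilon)\big)\log(2\kappa)\le c_1,$$
then $\varepsilon$ is safe for NRC on $\mathcal F(\kappa,\Lambda)$ and (5) holds.

## V. Convergence with separation of time scales

For large $\Lambda$ we return to the idea of [1] that the agents follow a common descent trajectory. Working in the maximum norm makes it quantitative, and the argument also covers the diagonal approximation (proof in Appendix B).

**Proposition 5.** For each $\kappa$ there is $c_2(\kappa)>0$ such that, under Assumption 1, if $(1+\Lambda)\varepsilon\tau\le c_2(\kappa)$, then $\varepsilon$ is safe for NRC and JC on $\mathcal F(\kappa,\Lambda)$ and (5) holds.

## VI. Breakdown

With two variables the resonance of Sec. III can be computed exactly. We choose costs for which the first coordinate axis is invariant. Along this axis the agents solve a quadratic problem, while their position determines the curvature in the second direction. This curvature enters the tracker without affecting the motion until a tracked Hessian becomes singular (proof in Appendix C).

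**Proposition 6.** There are absolute constants $\kappa_0$ and $C_1\ge1$ with the following property. Let Assumption 1 hold, $N\ge2$ and $\kappa\ge\kappa_0$. Then $\varepsilon$ breaks down for NRC and JC on $\mathcal F(\kappa,\Lambda)$ in each of these cases:

(i) $K(\varepsilon)\ge8$ and $\Lambda K(\varepsilon)\ge C_1$;

(ii) $\varepsilon\tau\le1$ and $\Lambda\varepsilon\tau\ge C_1$.

In particular, for $N\ge2$, $\kappa\ge\kappa_0$ and $\Lambda\ge C_1$, Propositions 5 and 6 give, for both algorithms,
$$\frac{c_2(\kappa)}{2\Lambda\tau}\le\varepsilon^*\le\frac{C_1}{\Lambda\tau}.\tag{6}$$

## VII. Discussion and examples

We compare two families of networks. The first is the ring used in the simulations of [1], with self-weight $1/2$, edge weights $1/4$ and $S\ge5$. Its mixing time is $\Theta(S^2)$. The second consists of the $6$-regular Ramanujan graphs of [14], with self-weight $1/2$ and edge weights $1/12$. These have girth $\Theta(\log S)$ and second adjacency eigenvalue at most $2\sqrt5$, so the spectral gap of $P$ exceeds $1/8$. The index is estimated as follows (proof in Appendix E).

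**Proposition 7.**

(a) On the ring, $K(1)\le1$.

(b) If $P$ is symmetric and $P_{ii}\ge1/2$ for all $i$, then $K(1)\le2\sqrt{\log S}$.

(c) On the Ramanujan graphs above, for large $S$, $K(\varepsilon)=\Theta\big(\min\{\varepsilon\log S,\sqrt{\log S}\}\big)$ uniformly in $\varepsilon$.

The proof of (b) uses the familiar device of bounding total variation by entropy production, see e.g. [15]. A continuous-time analogue follows from the $L^p$ analyticity of symmetric Markov semigroups [16].

Table I combines Proposition 7 with Proposition 3, (4) and (6).

| | Ring | Ramanujan graph |
|---|---|---|
| Spectral gap | $S^{-2}$ | $1$ |
| $K(\varepsilon)$ | $\min\{\varepsilon S^2,1\}$ | $\min\{\varepsilon\log S,\sqrt{\log S}\}$ |
| Largest $\Lambda$ for which all $\varepsilon\le1$ are safe | $1$ | $1/\sqrt{\log S}$ |
| $\varepsilon^*$ when $\Lambda$ exceeds a large multiple of that value | $1/(\Lambda S^2)$ | $1/(\Lambda\log S)$ |

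TABLE I. Orders of magnitude for NRC, with $N\ge2$ and $\kappa\ge\kappa_0$ fixed.

Fix such $N$ and $\kappa$, and any $0<\Lambda\le c(\kappa)$. On rings $\varepsilon^*=1$ for every $S$, although the spectral gap vanishes. On the Ramanujan graphs $\varepsilon^*\to0$, although the gap stays above $1/8$. A step that is small with respect to the spectral gap is thus neither necessary nor sufficient.

The reason is that information diffuses on a ring, whereas on a tree-like graph it travels as a front of width $\sqrt k$. The changes of curvature caused by the front travel with it and accumulate. By Propositions 4 and 7(b), no symmetric matrix with self-weights at least $1/2$ is worse in order: unit steps are safe whenever $\Lambda\sqrt{\log S}\,\log(2\kappa)$ is below an absolute constant.

Suppose finally that (2) is given a safeguard that modifies $Z_i$ when its smallest eigenvalue falls below a positive threshold of at most $m/2$. In case (a) of Proposition 3 the safeguard is never activated. In case (b) it is activated for some step and instance. We make no claim on the safeguarded dynamics after activation.

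## VIII. Conclusions and future works

We determined the separation of time scales required by Newton-Raphson consensus, up to constants depending on the condition number, for $N\ge2$ and $\kappa\ge\kappa_0$. It is governed by a single index, which is proportional to the mixing time for small steps and equals the Ritt constant for unit steps. We did not optimize the constants.

The converse uses a second variable, and we do not know whether it holds for scalar costs. It would also be interesting to understand the resonance in safeguarded algorithms, and to find the corresponding index for time-varying networks.

## Appendix

Replacing $f_i(\xi)$ by $mG^{-2}f_i(G\xi/m)$ only rescales the iterates. In Appendices A and B we thus take $m=G=1$ and $L=\Lambda$.

On the ball of radius $R$, the matrix $H_i$ is a $\Lambda$-Lipschitz function of $x_i$. For JC, $g_i$ is $(R\Lambda+2\kappa)$-Lipschitz. For NRC it is $2R\Lambda$-Lipschitz, because
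$$g_i(\xi)-g_i(\xi')=\big(H_i(\xi)-H_i(\xi')\big)\xi+\big[H_i(\xi')(\xi-\xi')-\nabla f_i(\xi)+\nabla f_i(\xi')\big]$$
and the bracket has norm at most $\Lambda|\xi-\xi'|^2/2$. We also use the identity
$$Tu(k)-Ju(k)=\sum_{s=0}^k\big(P^{k-s+1}-J\big)\delta_1u(s).\tag{7}$$

### A. Proof of Proposition 4

Set
$$h:=\lceil1/\varepsilon\rceil,\qquad r^+:=\max\{r,h\},\qquad K_1:=1+K(\varepsilon),\qquad A:=16\kappa K_1.$$
Then $\varepsilon\le2/h$, and (3) gives
$$\|P^{t+r}-P^t\|\le K_1r^+/t\qquad(t\ge1,\ r\ge0).\tag{8}$$
For a convolution $\Phi$, let $[\Phi]_n$ be the sum of the norms of its coefficients at lags $0,\dots,n$. The moving averages $M_ru(k):=\frac1r\sum_{j=0}^{r-1}u(k-j)$ satisfy
$$\delta_1M_r=\frac{\delta_r}r,\qquad I-M_r=\frac1r\sum_{j=0}^{r-1}\delta_j,\qquad M_r-M_{2r}=\frac12M_r\delta_r.\tag{9}$$

**Lemma 8.** For integers $h\le a\le b$, $0\le r\le a$ and $0\le q\le b$,
$$[\Gamma\delta_r]_n\le CK_1a\log\Big(2+\frac n{K_1a}\Big),\qquad[\Gamma\delta_r\delta_q]_\infty\le CK_1a\log\frac{2b}a.$$

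*Proof.* The coefficients of $\Gamma\delta_r$ at lags below $r$ have norm $1$. At lag $r+t-1$, with $t\ge1$, the coefficient is $P^{t+r}-P^t$, of norm at most $\min\{2,K_1a/t\}$. Summing gives the first bound.

For the second, let $n:=\lceil4K_1b\rceil$. The lags up to $n$ contribute at most $2[\Gamma\delta_r]_n$, which has the required size. At a lag $j>n$ the coefficient is $P^t(P^r-I)(P^q-I)$, with $t=j+1-r-q\ge j/2+1$. Split $P^t$ into two powers with exponents at least $j/4$. By (8) the norm is at most $16K_1^2ab/j^2$, and these terms sum to at most $4K_1a$. ∎

**Lemma 9.** Suppose that $\|\delta_1w(k)\|\le h^{-1/2}$ and $\|\delta_rw(k)\|\le\sqrt r$ for all $k$ and all $r\ge h$. Then $\|\delta_qTw(k)\|\le CK_1\sqrt{q^+}$ for all $k$ and $q\ge1$.

*Proof.* Since $w$ vanishes at negative times, $M_rw\to0$ pointwise as $r\to\infty$. Hence $w=(I-M_h)w+\sum_r(M_r-M_{2r})w$, where $r$ runs over $h,2h,4h,\dots$ By (9),
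$$\delta_qTw=\frac1h\sum_{j=0}^{h-1}\Gamma\delta_j\delta_q(\delta_1w)+\sum_r\frac1{2r}\Gamma\delta_r\delta_q(\delta_rw).$$
By Lemma 8, the first part is bounded by $CK_1\sqrt h\log(2q^+/h)$. The term of index $r$ is bounded by
$$CK_1\sqrt r\,\log\frac{2q^+}r\quad\text{if }r\le q^+,\qquad CK_1\frac{q^+}{\sqrt r}\log\frac{2r}{q^+}\quad\text{if }r>q^+.$$
Since $r$ grows geometrically, the total is at most $CK_1\sqrt{q^+}$. ∎

**Lemma 10.** Suppose that $u(0)=0$ and that, for $1\le k\le n$ and $r\ge h$,
$$\|u(k)\|\le1,\qquad\|\delta_1u(k)\|\le\min\Big\{\frac1h,\sqrt{\frac A{hk}}\Big\},\qquad\|\delta_ru(k)\|\le\sqrt{\frac{Ar}k}.\tag{10}$$
Then, for $1\le k\le n$ and $q\ge1$,
$$\|Tu(k)\|\le CK_1\log(2\kappa),\qquad\|\delta_qTu(k)\|\le CK_1\log(2\kappa)\sqrt{Aq^+/k}.$$

*Proof.* Put $v:=Tu$ and $V:=\max_{k\le n}\|v(k)\|$.

Fix first $k\le n$ and $q$ with $Aq^+\le k$, so that $k\ge16$ and $q\le k/16$. Let $l:=\lceil k/2\rceil$ and $w(s):=u(s')-u(l)$, where $s'$ is the point of $[l,k]$ nearest to $s$. By (10), $w/\sqrt{2A/k}$ satisfies the hypotheses of Lemma 9; increments of $u$ over fewer than $h$ steps are bounded by summing one-step increments.

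For $l\le s\le k$ we have $v(s)=P^{s-l}v(l)+Tw(s)$. Since $k-q-l\ge k/4$, Lemma 9 and (8) give
$$\|\delta_qv(k)\|\le\frac{4K_1q^+}kV+CK_1\sqrt{\frac{Aq^+}k}\le\Big(\frac V4+CK_1\Big)\sqrt{\frac{Aq^+}k}.\tag{11}$$

Now take any $1\le k\le n$ and put $a:=\max\{h,\lfloor k/A\rfloor\}$, so that $k\le2Aa$. By Lemma 8,
$$[\Gamma\delta_q]_k\le CK_1a\log(2\kappa)\qquad(0\le q\le a).\tag{12}$$
Hence $M_av(k)=a^{-1}\Gamma\delta_au(k)$ has norm at most $CK_1\log(2\kappa)$. The remainder $v(k)-M_av(k)$ is the average of $\delta_qv(k)$ over $0\le q<a$.

- If $k\ge Ah$, then $Aq^+\le k$, and (11) bounds each term by $V/4+CK_1$.
- If $k<Ah$, then $a=h$. Since $\delta_qv=\Gamma\delta_q(\delta_1u)$, (10) and (12) bound each term by $CK_1\log(2\kappa)$.

Thus $V\le V/4+CK_1\log(2\kappa)$, which proves the first claim. The second follows from (11) if $Aq^+\le k$, and from $\|\delta_qv(k)\|\le2V$ otherwise. ∎

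*Boundedness.* Put $p(0):=0$. We prove by induction on $n$ that, for $1\le k\le n$ and $q\ge1$,
$$Z_i(k)\succeq\tfrac12I,\qquad\|p(k)\|\le2,\qquad\|\delta_qp(k)\|\le4\sqrt{Aq^+/k}.\tag{13}$$
For $n=0$ there is nothing to prove. Assume (13) up to $n$. For $1\le k\le n$ we have $\|x(k)\|\le2$ and
$$p(k)-x(k-1)=\sum_{q\ge1}\varepsilon(1-\varepsilon)^{q-1}\delta_qp(k).$$
The weights form a probability distribution with mean $1/\varepsilon\le h$, so Jensen's inequality gives
$$\|p(k)-x(k-1)\|\le4\min\big\{1,\sqrt{2Ah/k}\big\}.\tag{14}$$

The vectors $\delta_1x(k)$ and $p(k)-x(k)$ are $\varepsilon$ and $1-\varepsilon$ times the vector in (14). For $h\le r\le k/2$ it follows that $\|\delta_rx(k)\|\le\|\delta_rp(k)\|+C\sqrt{Ah/k}$. For $r>k/2$ we use $\|\delta_rx(k)\|\le4$. Hence $x/C$ satisfies (10).

By the Lipschitz bounds, $\widetilde H(k):=H(k)-H(0)$ and $\widetilde g(k):=g(k)-g(0)$, defined for $k\ge0$, satisfy (10) after division by $C\Lambda$. Moreover,
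$$Z(k+1)=P^{k+1}H(0)+T\widetilde H(k),\qquad y(k+1)=P^{k+1}g(0)+T\widetilde g(k).$$
Fix $q\ge1$ and let $\theta:=Aq^+/(n+1)$. If $c_1$ is small enough, Lemma 10 shows that, at time $n$, both $T\widetilde H$ and $T\widetilde g$ have norm at most $1/4$ and $\delta_q$-increment at most $\sqrt\theta/4$. (They vanish if $n=0$.) Thus $Z_i(n+1)\succeq\frac34I$, $\|y(n+1)\|\le\frac54$ and $\|p(n+1)\|\le2$.

If $\theta\ge1$, the last bound in (13) follows at once. Otherwise $q\le(n+1)/16$, and (8) gives $\kappa\|P^{n+1}-P^{n+1-q}\|\le\theta/8$. Then $\delta_qZ(n+1)$ and $\delta_qy(n+1)$ have norm at most $\sqrt\theta/2$. Therefore
$$\delta_qp_i(n+1)=Z_i(n+1)^{-1}\big[\delta_qy_i(n+1)-\delta_qZ_i(n+1)\,p_i(n+1-q)\big]$$
has norm at most $3\sqrt\theta$. This completes the induction and proves (5).

*Convergence.* By (14), $p(k+1)-x(k)\to0$, so $\delta_1H$ and $\delta_1g$ tend to zero. By (7) and (1), $Z_i(k+1)-\overline H(k)\to0$ and $y_i(k+1)-\overline g(k)\to0$. Hence $x_i(k)-\overline H(k)^{-1}\overline g(k)\to0$ for every $i$.

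Every limit point of the bounded sequence $x(k)$ is thus of the form $(\xi,\dots,\xi)$, with $\xi=\xi-\nabla^2\overline f(\xi)^{-1}\nabla\overline f(\xi)$. This forces $\xi=x^*$. ∎

### B. Proof of Proposition 5

Let $\eta:=(1+\Lambda)\varepsilon\tau$. In this proof the constants in $O(\cdot)$ depend only on $\kappa$, and we take $c_2(\kappa)\le1/\kappa$ sufficiently small.

Assume inductively that $Z_i(k)\succeq\frac12I$ and $\|p(k)\|\le4\kappa$ for $1\le k\le n$. Then $\|x(k)\|\le4\kappa$ and $\|\delta_1x(k)\|=O(\varepsilon)$ for $k\le n$. For $u\in\{H,g\}$ and $0\le k\le n$, the Lipschitz bounds and (1) give
$$Tu(k)-P^{k+1}u(k)=\sum_{s=1}^k\big(P^{k-s+1}-P^{k+1}\big)\delta_1u(s)=O(\eta).\tag{15}$$
In particular $Z_i(n+1)\succeq(1-O(\eta))I\succeq\frac12I$. By (7), for $k\le n$,
$$p_i(k+1)=\overline H(k)^{-1}\overline g(k)+O(e_k),\qquad e_k:=d_{k+1}+(1+\Lambda)\sum_{s=1}^kd_{k-s+1}\|\delta_1x(s)\|,$$
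and $e_k\le d_{k+1}+O(\eta)$.

Define $\hat x(0):=0$ and $\hat x(k+1):=(1-\varepsilon)\hat x(k)+\varepsilon\overline H(k)^{-1}\overline g(k)$. Put
$$D_k:=\max_i|x_i(k)-\hat x(k)|,\qquad W_k:=\big(\overline f(\hat x(k))-\overline f(x^*)\big)^{1/2}.$$
By the definition of $g$,
$$\overline H(k)^{-1}\overline g(k)=\hat x(k)-\overline H(k)^{-1}\nabla\overline f(\hat x(k))+O(D_k).$$
Since $I\preceq\overline H(k)\preceq\kappa I$ and $\varepsilon\le1/\kappa$, the step $-\varepsilon\overline H(k)^{-1}\nabla\overline f(\hat x(k))$ decreases $\overline f$ by at least $\frac\varepsilon{2\kappa}|\nabla\overline f(\hat x(k))|^2\ge\frac\varepsilon\kappa W_k^2$. The function $(\overline f-\overline f(x^*))^{1/2}$ is $\sqrt{\kappa/2}$-Lipschitz. Therefore
$$D_{k+1}\le(1-\varepsilon)D_k+O(\varepsilon e_k),\qquad W_{k+1}\le\Big(1-\frac\varepsilon{2\kappa}\Big)W_k+O(\varepsilon D_k).\tag{16}$$

We have $D_0=0$, $W_0\le1/\sqrt2$ and $\varepsilon\sum_td_t\le3\eta$. Hence $D_k=O(\eta)$ and $W_k\le1/\sqrt2+O(\eta)$, so
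$$\|x(n)\|\le|x^*|+\sqrt2\,W_n+D_n\le3.$$
Both $H_i$ and $\nabla^2f_i$ lie between $I$ and $\kappa I$, which gives $\|g(n)\|\le1+3(\kappa-1)\le3\kappa$. By (15), $\|p(n+1)\|\le(3\kappa+O(\eta))/(1-O(\eta))\le4\kappa$. This completes the induction and proves (5).

Let $\sigma:=\limsup_k\|\delta_1x(k)\|/\varepsilon$, which is finite. Then $\limsup e_k\le3\eta\sigma$, and by (16) the upper limits of $D_k$ and $W_k$ are $O(\eta\sigma)$. Since
$$\|\delta_1x(k+1)\|/\varepsilon=\|p(k+1)-x(k)\|=O(e_k+D_k+W_k),$$
we obtain $\sigma=O(\eta\sigma)$. For small $\eta$ this forces $\sigma=0$, so $D_k\to0$ and $W_k\to0$. ∎

### C. Proof of Proposition 6

For $b\in[-1,1]^S$, define $z(0):=0$ and $z(k):=(1-\varepsilon)z(k-1)+\varepsilon P^kb$. These are the iterates of (2) for the scalar costs $\frac12(\xi-b_j)^2$, and $\|z(k)\|\le1$.

**Lemma 11.** Let $N\ge2$, $\alpha\in(0,1]$ and $\lambda>0$. Let $\psi_j:\mathbb R\to[-1,1]$ be $\lambda$-Lipschitz, and put $u_j(k):=\psi_j(z_j(k))$ for $k\ge0$. If $|(Tu(n))_i|>1+\alpha$ for some $i,n$, then $\varepsilon$ breaks down for NRC and JC on $\mathcal F(C/\alpha,\,C\lambda/\alpha^3)$.

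*Proof.* We use the following perturbation. Suppose that, for every $j$, the point $x_j(k)$ differs from $x_j(0),\dots,x_j(k-1)$. Let $\chi_j$ be smooth and compactly supported, equal to $1$ near $x_j(k)$ and to $0$ near the earlier points. Take a vector $v$ and a diagonal matrix $E$ with $Ex_j(k)=0$ for all $j$. Add to each $f_j$ the function
$$\chi_j(\xi)\big(v^T\xi+\tfrac12\xi^TE\xi\big).\tag{17}$$
This leaves $x(0),\dots,x(k)$ unchanged, subtracts $v$ from every $y_j(k+1)$, and adds $E$ to every $Z_j(k+1)$. Its $\mathcal C^3$ norm tends to zero with $v$ and $E$.

*Step 1: distinct iterates.* Apply (17) to the scalar quadratic costs, successively for $k=0,\dots,n-1$ and with $E=0$. At each stage, all but finitely many values of $v$ make the next iterate of every agent different from its earlier ones. We obtain scalar costs $\phi_j$, arbitrarily $\mathcal C^3$-close to the quadratic ones, for which each agent visits distinct points up to time $n$.

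Redefine $z$ and $u$ using these costs. By continuity, the scalar tracked Hessians stay close to $1$ up to time $n+1$, and $|(Tu(n))_i|>1+\alpha$ still holds.

*Step 2: transversal curvature.* Let $\Psi_j''=\psi_j$ and $\nu:=2/\alpha$. In the manner of d'Alembert's formula, define
$$F_j(\xi_1,\xi_2):=\frac{\Psi_j(\xi_1+\nu\xi_2)+\Psi_j(\xi_1-\nu\xi_2)-2\Psi_j(\xi_1)}{2\nu^2}.$$
The entries $(1,1)$, $(1,2)$ and $(2,2)$ of $\nabla^2F_j$ are bounded by $2/\nu^2$, $1/\nu$ and $1$. Thus $|\nabla^2F_j|\le1+\alpha/2$, and $\nabla^2F_j$ is $C\nu\lambda$-Lipschitz. On $\xi_2=0$ we have $\nabla F_j=0$ and $\nabla^2F_j=\operatorname{diag}(0,\psi_j(\xi_1))$.

Put $\beta:=-1/(Tu(n))_i$ and
$$f_j(\xi):=\phi_j(\xi_1)+\tfrac12\sum_{l=2}^N\xi_l^2+\beta F_j(\xi_1,\xi_2).$$
Since $|\beta|(1+\alpha/2)\le1-\alpha/4$, these costs and their small $\mathcal C^3$ perturbations have Hessians between $\frac\alpha8I$ and $3I$. They admit $m=\alpha/8$, $G=2$ and $L=C\lambda/\alpha$, so they belong to the stated class.

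*Step 3: singularity.* Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\mathbb R^N$. On the axis $\mathbb R\mathbf e_1$ all Hessians are diagonal, so NRC and JC coincide. As long as they are defined, $x_j(k)=z_j(k)\mathbf e_1$ and $y_j(k+1)\in\mathbb R\mathbf e_1$. The matrix $Z_j(k+1)$ is diagonal, with second entry $1+\beta(Tu(k))_j$.

Let $k\le n$ be the first time at which this entry vanishes for some agent. Apply (17) at time $k$, with $v=t\mathbf e_2$ for a small fixed $t>0$ and with $E=t'\mathbf e_2\mathbf e_2^T$. For $t'=0$, the linear system of that agent has no solution. For all small $t'>0$, every $Z_j(k+1)$ is invertible and $\|x(k+1)\|\ge\varepsilon t/t'$, which is unbounded as $t'\to0$. ∎

We now choose $b$ and the $\psi_j$. Write $Tz(k)=R(k)b$, where $R(k)$ is an $S\times S$ matrix and $R(0)=0$. The operator $T$ maps the sequence equal to $P^kb$ for $k\ge1$, and to zero before, to $kP^{k+1}b-(k-1)P^kb$ for $k\ge1$. Hence
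$$R(k)-(1-\varepsilon)R(k-1)=\varepsilon\big(kP^{k+1}-(k-1)P^k\big),$$
and summing gives
$$R(k)+\varepsilon\sum_{s=0}^{k-1}R(s)=\varepsilon kP^{k+1}\qquad(k\ge0).\tag{18}$$

*Case (i).* Let $R^*:=\sup_k\|R(k)\|$. Subtracting (18) at $k=t-1$ from (18) at $k=t+r-1$ yields
$$\varepsilon t\|P^{t+r}-P^t\|\le(2+\varepsilon r)R^*+\varepsilon r.$$
Dividing by $\max\{1,\varepsilon r\}$ gives $K(\varepsilon)\le3R^*+1$. Since $K(\varepsilon)\ge8$, there are $b$ and $n$ with $\|Tz(n)\|>K(\varepsilon)/4$.

Let $\lambda:=8/K(\varepsilon)\le1$, and let $\psi_j(\xi)$ be $\lambda\xi$ truncated to $[-1,1]$. Then $u=\lambda z$ and $\|Tu(n)\|>2$, so Lemma 11 applies with $\alpha=1$.

*Case (ii).* Let $\Sigma:=\sup_{n\ge1}\|\sum_{t=1}^n(P^t-J)\|$, so that $\Sigma\ge d_1>1/2$.

Suppose first that $\Sigma\le\tau/20$. Then $\tau>10$. Choose $b'$ with $\|b'\|=1$ and $\|(P^{\tau-1}-J)b'\|>1/2$, and put $b:=(I-J)b'/2$. Then
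$$z(k)=\frac\varepsilon2\sum_{s=1}^k(1-\varepsilon)^{k-s}(P^s-J)b'.$$
The sum is a convex combination of the tails $\sum_{s=l}^k(P^s-J)b'$, each of norm at most $2\Sigma$. Hence $\|z(k)\|\le\varepsilon\tau/20$.

On the other hand, (18) at $k=\tau-2$ and $\varepsilon\tau\le1$ give
$$2\sup_k\|Tz(k)\|\ge\varepsilon(\tau-2)\|P^{\tau-1}b\|>\varepsilon\tau/5.$$
For the truncated linear function of slope $\lambda=20/(\varepsilon\tau)$ we again have $u=\lambda z$, and Lemma 11 applies with $\alpha=1$.

Suppose now that $\Sigma>\tau/20$. By (1), $\sum_{t\ge7\tau}d_t\le\tau/64$. So there is $r\le7\tau$ with $\|\sum_{t=1}^r(P^t-J)\|>\tau/30$, and necessarily $r\ge\tau/60$. With $\Pi:=\frac1r\sum_{t=1}^rP^t$ and $n:=10\tau$,
$$\|P^{n+1}-\Pi\|>\tfrac1{210}-2^{-10}>\tfrac1{300}.$$
Choose $i$ and $w\in[-1,1]^S$ with $((P^{n+1}-\Pi)w)_i>1/300$. Let $u(s)=w$ for $0\le s\le n-r$, and let $u$ then vary linearly until $u(n)=\mathbb 1$. We obtain
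$$Tu(n)=P^{n+1}w+\Pi(\mathbb 1-w)=\mathbb 1+(P^{n+1}-\Pi)w,$$
whose $i$-th entry exceeds $1+1/300$.

To realize this signal take $b=\mathbb 1$, so that $z_j(s)=1-(1-\varepsilon)^s$. Since $\varepsilon\le1/\tau\le1/2$, the increments of $z_j$ up to time $n$ are at least $4^{-10}\varepsilon$. Those of $u_j$ are at most $2/r$ in absolute value. Piecewise linear interpolation gives functions $\psi_j$ with $u_j(s)=\psi_j(z_j(s))$ for $s\le n$ and $\lambda=C/(\varepsilon\tau)$. Lemma 11 applies with $\alpha=1/300$.

In every case $\alpha$ is an absolute constant. Since the classes $\mathcal F(\kappa,\Lambda)$ grow with both arguments, the proposition follows. ∎

### D. Proof of Proposition 3

(a) Let $\varepsilon\le\overline\varepsilon$, so that $\Lambda K(\varepsilon)\le c(\kappa)$. Put $c_3:=\min\{1/12,\,c_2(\kappa)/24\}$ and require $c(\kappa)\le c_3$.

If $K(\varepsilon)<c_3$, then (4) gives $\varepsilon\tau\le12K(\varepsilon)$. Hence $(1+\Lambda)\varepsilon\tau\le24c_3\le c_2(\kappa)$, and Proposition 5 applies. Otherwise $\Lambda(1+K(\varepsilon))\le c(\kappa)(1+1/c_3)$, and Proposition 4 applies once $c(\kappa)$ is small enough.

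(b) Take $C_0:=8C_1$. If $K(\overline\varepsilon)\ge8$, apply Proposition 6(i) to $\overline\varepsilon$. Otherwise let $\varepsilon:=\min\{\overline\varepsilon,1/\tau\}$. By (4), $\varepsilon\tau=\min\{\overline\varepsilon\tau,1\}\ge K(\overline\varepsilon)/8$, and Proposition 6(ii) applies. ∎

### E. Proof of Proposition 7

(a) Let $U$ be the cyclic shift and $B:=(I+U)/2$. Then $P=U^{-1}B^2$ and $P-I=\frac14U^{-1}(I-U)^2$. By unimodality of the binomial coefficients,
$$\|B^t(I-U)\|\le2\max_j\binom tj2^{-t}\le\frac2{\sqrt t}.$$
Hence $\|P^{t+1}-P^t\|\le\frac14\|B^t(I-U)\|^2\le1/t$.

(b) Fix $i$, $t$ and $\varphi\in[-1,1]^S$. Let $\mu^s$ be the $i$-th column of $P^s$, put $\varphi^s:=P^{t-s}\varphi$, and let $D:=(P^t(I-P)\varphi)_i$. By symmetry and the Cauchy-Schwarz inequality, for each $0\le s\le t$,
$$|D|=\frac12\Big|\sum_{j,l}P_{jl}(\mu^s_j-\mu^s_l)(\varphi^s_j-\varphi^s_l)\Big|\le\frac12\sqrt{a_sb_s},$$
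where, with $0/0:=0$,
$$a_s:=\sum_{j,l}P_{jl}\frac{(\mu^s_j-\mu^s_l)^2}{\mu^s_j+\mu^s_l},\qquad b_s:=2\sum_{j,l}\mu^s_jP_{jl}(\varphi^s_j-\varphi^s_l)^2.$$

The matrix $Q:=2P-I$ is symmetric and stochastic, and $\mu^{s+1}_j=\sum_lQ_{jl}(\mu^s_j+\mu^s_l)/2$. The concave function $-\xi\log\xi$ has midpoint gap at least $(\xi-\xi')^2/(8(\xi+\xi'))$ between $\xi$ and $\xi'$. By Jensen's inequality, the entropy of $\mu^{s+1}$ exceeds that of $\mu^s$ by at least $a_s/4$. Thus $\sum_sa_s\le4\log S$.

The variance of $\varphi^s$ under the $j$-th row of $P$ is at least $P_{jj}\sum_lP_{jl}(\varphi^s_j-\varphi^s_l)^2$. Since $P_{jj}\ge1/2$ and $P\varphi^s=\varphi^{s-1}$,
$$b_s\le4\sum_j\big[\mu^{s+1}_j(\varphi^s_j)^2-\mu^s_j(\varphi^{s-1}_j)^2\big].$$
This telescopes to $\sum_{s=0}^tb_s\le4$. Summing the bound on $|D|$ over $s$ and applying Cauchy-Schwarz again gives $(t+1)|D|\le2\sqrt{\log S}$.

(c) We have $d_t\le\sqrt S\,(7/8)^t$, so $\tau\le C\log S$. The upper bound follows from (4) and (b).

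For the lower bound, let $t$ be the integer part of one fifth of the girth, so that $t=\Theta(\log S)$. Up to time $2t$, the distance $\rho_s$ of the random walk with matrix $P$ from its starting point has the same law as on the $6$-regular tree. Its drift is $1/3$ away from zero and $1/2$ at zero, and the expected time spent at zero is bounded. Its martingale part has bounded increments. Hence $\mathbb E|\rho_s-s/3|\le C\sqrt s$.

Take $r:=\lceil C'\sqrt t\,\rceil$, with $C'$ a large absolute constant. For large $S$ we have $r\le t$. By Markov's inequality, the ball of radius $t/3+r/6$ has probability at least $3/4$ at time $t$ and at most $1/4$ at time $t+r$. Thus $\|P^{t+r}-P^t\|\ge1$, and $K(\varepsilon)\ge\min\{\varepsilon t,\,t/r\}$. ∎
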